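# Causal Discovery under Noisy Off-Target Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal graph only up to Markov equivalence, and the remaining edges have to be oriented by experiments. In the off-target model of Choo, Shiragur and Uhler (2024), the learner pays for an action, which then intervenes on a random set of variables. Their algorithm is within a factor $O(\log^4 n)$ of the largest verification cost in the equivalence class, but it requires error-free experiments and known target distributions. In this work, we remove both requirements. Each experiment returns, for every edge that it cuts, a vote with advantage $\gamma$ over a fair coin, and votes on different edges may be arbitrarily dependent. We first derive lower bounds on the cost of recovering the graph with probability $1-\delta$. Then, we give a polynomial-time strategy with expected cost $O(\rho_{\max}\gamma^{-2}\log(n/\delta))$, where $\rho_{\max}$ is the largest fractional verification cost. This bound holds for every equivalence class and every set of actions, and it is worst-case optimal up to a universal constant. As $\delta\to0$, the strategy also attains the exact instance-dependent lower bound, even when the target distributions are unknown.

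## 1. Introduction

Causal discovery is the problem of recovering the directed acyclic graph (DAG) that generates a collection of $n$ variables. Once observational data have identified its Markov equivalence class, the learner intervenes on sets of variables, and each intervention reveals the direction of the edges between the chosen set and its complement. Most of the theory assumes that the learner decides exactly which variables are hit, and that the revealed directions are correct. However, laboratory experiments often violate both assumptions.

- **Off-target effects.** A gene knockout may miss its target or hit other genes. The learner controls which action is attempted, while the set that is actually perturbed is random. Its distribution may have to be estimated.
- **Finite samples.** Directions are inferred by statistical tests, which can fail. The tests for different edges share the same data, so their errors are dependent.

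Choo, Shiragur and Uhler (2024) formalized the first scenario, assuming exact orientations and known distributions. The standard way to add the second one is to repeat each phase of a noiseless search until all of its answers are reliable. This *multiplies* the number of phases, which is at least logarithmic in general, by $\gamma^{-2}\log(n/\delta)$. In noisy binary search, such a product is avoided by backtracking. Here, many subproblems must be explored at once because they share experiments, and in a typical round some of them receive wrong answers.

In this work, we show that the product can nonetheless be replaced by a sum. Our search keeps polynomially many partial hypotheses about the graph and lets contradicting ones bet against each other. The main technical step is to arrange the bets so that a single cheap mixture of actions gives information on all of them.

## 2. Preliminaries and Backgrounds

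### 2.1 Causal Discovery from Interventions

The undirected part of the observational essential graph is a chordal graph $H=(V,E)$, which is known to the learner. We assume $E\neq\emptyset$ and write $n=|V|$. The Markov equivalence class corresponds to the set $\mathcal G$ of acyclic orientations of $H$ with no v-structure, that is, those in which every parent set $\mathrm{Pa}(v)$ is a clique (Andersson et al., 1997). The unknown graph is $G^*\in\mathcal G$.

An *arc* is an oriented edge, and $\bar\alpha$ is the reverse of the arc $\alpha$. A set $S$ *cuts* an edge if it contains exactly one endpoint. An arc $u\to v$ of $G$ is *covered* if $\mathrm{Pa}(v)=\mathrm{Pa}(u)\cup\{u\}$, and $\mathrm{Cov}(G)$ is the set of covered edges. We use the following known facts.

- **(F1)** Reversing a covered arc of $G\in\mathcal G$ gives a member of $\mathcal G$. If $G\ne G'$ are in $\mathcal G$, some covered arc of $G$ is reversed in $G'$. Every edge of $H$ is covered in some member of $\mathcal G$ (Chickering, 1995).
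- **(F2)** Fix $G\in\mathcal G$ and $D\subseteq V$, and consider the members of $\mathcal G$ that agree with $G$ on the edges cut by $D$. Their essential graph is a chain graph (Hauser and Bühlmann, 2012). Equivalently, there is $\phi:V\to\mathbb Z$ such that an arc $u\to v$ is common to all of them if and only if $\phi(u)<\phi(v)$.
- **(F3)** The arcs common to all members of $\mathcal G$ that contain a given set of arcs can be computed in polynomial time (Meek, 1995).

### 2.2 Causal Discovery under Noisy Off-Target Interventions

There are $m$ actions. Playing action $i$ costs $w_i>0$ and intervenes on a set $S\sim\pi_i$, drawn independently of the past. The learner observes $S$ and, for each edge cut by $S$, a *vote* for one of its two directions. Let $c_i(e)$ be the probability that action $i$ cuts $e$. These probabilities are known, except in Appendix C.

**Assumption 1.** *For every $e\in E$ there is an action with $c_i(e)>0$. Moreover, for a known $\gamma\in(0,1)$, each vote is correct with probability at least $(1+\gamma)/2$, conditionally on the past, the action and $S$.*

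The first part is necessary by (F1). The second part places no restriction on the joint law of the votes of one experiment. A strategy is *$\delta$-correct* if, for every $G^*$ and every such vote process, it stops almost surely and returns $G^*$ with probability at least $1-\delta$. Throughout, $\delta<1/2$, and we set
$$\ell=\ln\frac1\delta,\qquad \lambda=\ln\frac{1+\gamma}{1-\gamma},\qquad I_\gamma=\gamma\lambda .$$
We have $I_\gamma\ge2\gamma^2$, and $I_\gamma\le3\gamma^2$ when $\gamma\le1/2$.

## 3. On the Statistical Complexity

The learner can only cut edges at rates that are mixtures of the vectors $c_i$. For $F\subseteq E$, the price of cutting every edge of $F$ at unit rate is
$$\rho(F)=\min\Big\{\sum_i w_ix_i:\ x\ge0,\ \ \sum_i x_ic_i(e)\ge1\ \text{ for all } e\in F\Big\}.\tag{1}$$
We write $\rho(G)=\rho(\mathrm{Cov}(G))$ and $\rho_{\max}=\max_{G\in\mathcal G}\rho(G)$. In our lower bounds, votes are independent and each is correct with probability exactly $(1+\gamma)/2$. We denote the binary relative entropy by $\mathrm{kl}$.

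**Theorem 1.** *For every instance and every $\delta$-correct strategy,*
$$\mathbb E_{G^*}[\mathrm{cost}]\ \ge\ \rho(G^*)\,\frac{\mathrm{kl}(\delta,1-\delta)}{I_\gamma}.$$

Theorem 1 measures the cost of confirming $G^*$. Finding it has a separate cost, which does not vanish for constant $\delta$.

**Proposition 2.** *Let $H$ be a path, and let the actions be the single-vertex interventions at unit cost, so that $\rho_{\max}=1$. Every $\delta$-correct strategy has, for some $G^*$, expected cost at least $((1-\delta)\ln n-\ln2)/(2\gamma^2)$.*

Thus, for $\gamma\le1/2$ and $\delta\le1/4$, no general guarantee can have smaller order than $\rho_{\max}\gamma^{-2}\ln(n/\delta)$.

### 3.1 Comparison with the Noiseless Problem

Choo et al. (2024) use the benchmark $\bar\nu^{\max}=\max_G\bar\nu(G)$, where $\bar\nu(G)$ is the optimal expected cost of cutting all of $\mathrm{Cov}(G)$. Program (1) is a relaxation of that problem (Goemans and Vondrák, 2006), so $\rho_{\max}\le\bar\nu^{\max}$. They also show that search can cost $\Omega(n)$ times $\bar\nu(G^*)$. For this reason, a maximum over the class is needed in the search term, while the coefficient of $\ell$ may depend on $G^*$ alone.

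## 4. Search and Track under Noisy Off-Target Interventions

Our strategy proceeds in attempts, each of which uses fresh experiments. It relies on a procedure $\mathrm{Search}(\beta)$, which returns a member of $\mathcal G$ that equals $G^*$ with probability at least $1-\beta$. Given $\varepsilon\in(0,1]$, set
$$\beta=\frac1{16(1+\ell)},\qquad \Lambda=\ln\frac n\beta,\qquad r=(1+\varepsilon)\frac{\ell}{I_\gamma}+\frac{4\Lambda}{\varepsilon\gamma^2}.$$

**Sampling Rule.** Run $\mathrm{Search}(\beta)$ to obtain a candidate $G$. Compute an optimal solution $x$ of (1) for $\mathrm{Cov}(G)$. Then run a *tracking batch*, in which each action $i$ is played an independent $\mathrm{Poisson}(rx_i)$ number of times.

**Stopping Rule.** Stop if, in this batch, the votes for every covered arc of $G$ exceed the votes against it by at least $\ell/\lambda$. Otherwise, begin a new attempt.

**Recommendation.** Return the last candidate.

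The search has three stages, which are specified in Appendix B. The first one finds a DAG $G'$ such that the endpoints of each covered edge of $G^*$ are joined by a directed path of covered arcs of $G'$. The second one partitions $V$ into such paths, so that $G^*$ differs from $G'$ only in the order within each path. The third one sorts the paths.

### 4.1 Theoretical Results

We begin with the guarantee for the search, which is our main technical result.

**Theorem 3.** *Under Assumption 1, for any $\beta\in(0,1)$, $\mathrm{Search}(\beta)$ returns $G^*$ with probability at least $1-\beta$. It uses $O(\gamma^{-2}\ln(n/\beta))$ rounds. Each round is planned in polynomial time and has conditional expected cost at most $64\rho_{\max}$.*

Combining it with the stopping rule gives the following bound.

**Theorem 4.** *Under Assumption 1, the strategy is $\delta$-correct and, for a universal constant $C$,*
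$$\mathbb E_{G^*}[\mathrm{cost}]\ \le\ (1+\varepsilon)\,\rho(G^*)\frac{\ell}{I_\gamma}+C\,\frac{\rho_{\max}\,\Lambda}{\varepsilon\gamma^2}.$$

With $\varepsilon=1$, the cost is $O(\rho_{\max}\gamma^{-2}\ln(n/\delta))$, which is the optimal order found in Section 3. With $\varepsilon=(1+\ell)^{-1/3}$, the ratio between this bound and that of Theorem 1 tends to one as $\delta\to0$, on every instance.

Exact votes are a special case, in which a wrong candidate is never accepted. Taking $\gamma=1/2$ and $\delta=1/4$ then gives cost $O(\bar\nu^{\max}\log n)$, compared with the $O(\bar\nu^{\max}\log^4n)$ of Choo et al. (2024).

## Appendix A: Related Works

**Noiseless Search.** Choo et al. (2022) characterized verification through covered edges and gave a search based on clique separators. Choo and Shiragur (2023) introduced the benchmark $\bar\nu^{\max}$. They also introduced the idea of bounding it from below by reordering cliques, which we use in Lemma 13. The closest work to ours is Choo et al. (2024), from which we take the action model and program (1).

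**Causal Discovery with Finite Samples.** Greenewald et al. (2019) handle noisy single-vertex interventions on trees. Elahi et al. (2024) and Xu and Zhang (2026) study fixed-confidence discovery when the learner chooses the targets. These works model the distribution of the variables, whereas we summarize an experiment by its votes. Our optimality claims refer to the vote model.

**Pure Exploration.** Theorem 1 follows the change-of-measure method of Garivier and Kaufmann (2016). Poiani et al. (2023) and Reddy et al. (2023) extended it to arms that are reached through random, possibly unknown, mediators. We use their approach of optimizing over mixtures of actions and substituting estimates for unknown action distributions. Alternating search with verification is due to Karnin (2016).

**Other Related Works.** Noisy search by backtracking goes back to Feige et al. (1994). Multiplicative weights over complete models (Emamjomeh-Zadeh and Kempe, 2017) give bounds proportional to $\ln|\mathcal G|$, which can be of order $n\ln n$. Our wealth analysis is of the type introduced by Kelly (1956). The chain length in the proof of Lemma 7 is modeled on the $\ell_\infty$ metric of median graphs (Bandelt and van de Vel, 1991). Lemma 12 is related to the construction of thin trees from the Kadison–Singer theorem (Harvey and Olver, 2014).

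## Appendix B: Further Details on the Search Procedure

The lemmas stated in this section are proved in Appendix D.

### Covered Forests and Charts

Fix $G\in\mathcal G$. A covered arc into $v$ must come from the last parent of $v$, so the covered arcs form a rooted forest. We call its arcs *links*, and we call two links with the same tail *siblings*.

Let $\mathrm{An}[v]$ and $\mathrm{De}[v]$ be the ancestors and descendants of $v$ in this forest, both including $v$. We write $[a,b]$ for the forest path from $a$ down to $b$, and $[a,b)$ for the same path without $b$. If $t$ is the root above $v$, then $\mathrm{Pa}(v)\cup\{v\}=\mathrm{Pa}(t)\cup \mathrm{An}[v]$. Hence two vertices of the same tree are adjacent in $H$ exactly when one is a forest ancestor of the other. We call such edges *vertical*. A set of arcs *uses* the link $(p,c)$ if it contains an arc from $\mathrm{De}[c]$ to $\mathrm{An}[p]$.

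A set of links with no two siblings partitions $V$ into directed paths. For each such path $P$, let $P^+$ be $P$ together with the forest parent of its first vertex, if there is one. Each $P^+$ is a clique. The set of all edges inside these cliques is called a *chart*.

### Hypotheses

A *hypothesis* is a set of arcs that contains at most one direction of each edge. It is *true* if it is contained in $G^*$. Two hypotheses *conflict* on an edge if they contain its opposite directions.

A hypothesis $h$ is *regular* for $G$ if the following hold for every link $(p,c)$ that it uses.

- **(R1)** For every sibling $(p,c')$, $h$ contains all arcs from $\mathrm{An}[p]$ to $\mathrm{De}[c']$.
- **(R2)** There is a *leader* $b\in\mathrm{De}[c]$ such that $h$ contains $b\to o$ for all $o\in[c,b)$. In addition, either $h$ contains $b\to p$, or there is a nonempty $L\subseteq\mathrm{An}[p]$ such that $h$ contains all arcs from $\{b\}\cup(\mathrm{An}[p]\setminus L)$ to $L$.

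By (R1), a regular hypothesis never uses two sibling links. We need two families of hypotheses.

*The family $\mathcal H_1$.* For an arc $\alpha=(a\to b)$, let $\mathcal D(\alpha)$ be the set of components of $H-N[a]$ that contain a neighbor of $b$. Here $N[a]$ is the closed neighborhood of $a$. For such a component $D$, let $\mathcal G_D$ consist of the members of $\mathcal G$ in which every edge cut by $D$ points into $D$. This class is nonempty by Lemma 10. Let $h_D$ be the set of arcs common to all of $\mathcal G_D$. The family $\mathcal H_1$ of all $h_D$ has at most $n^2$ members.

**Lemma 5.** *Any pairwise non-conflicting subfamily of $\mathcal H_1$ is contained in a common member of $\mathcal G$, which can be found in polynomial time.*

*The family $\mathcal H_2(G)$.* For a link $(p,c)$, a vertex $z\in\mathrm{An}[p]$ and a vertex $s\in\mathrm{De}[c]$, the hypothesis $h(z,c,s)$ consists of:

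- the arcs $o\to z$ for $o\in\mathrm{An}[p]\setminus\{z\}$;
- the arcs $s\to o$ for $o\in[c,s)\cup\{z\}$;
- the downward arcs that (R1) requires for the links of $[z,s]$.

There are at most $n^3$ such hypotheses. The links used by $h(z,c,s)$ are exactly those of $[z,s]$, and (R2) holds for each of them. For a link above $p$, the leader is its head and $L=\{z\}$. For $(p,c)$, the leader is $s$ and $L=\{z\}$. For a link below $c$, the leader is $s$ and the first alternative applies. Hence $\mathcal H_2(G)$ is regular for $G$.

### Markets

To *probe* $F\subseteq E$, solve (1) and play each action $i$ an independent $\mathrm{Poisson}(x_i)$ number of times. Let $Y_\alpha=1$ if the first vote on the edge of $\alpha$ is for $\alpha$, let $Y_\alpha=-1$ if it is for $\bar\alpha$, and let $Y_\alpha=0$ if there is no vote. A probe has expected cost $\rho(F)$, and it cuts each edge of $F$ with probability at least $1-1/e$. Therefore,
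$$\mathbb E[Y_\alpha\mid\text{past}]\ge\gamma/2\quad\text{for every arc $\alpha$ of $G^*$ whose edge is in }F.\tag{2}$$

A *market* on a family $\mathcal H$ starts with wealth $W_h=1/|\mathcal H|$ for each $h$. In a *bet*, two hypotheses that conflict on an edge place equal stakes on their own directions. A *book on $F$* is a list of bets on edges of $F$ in which the total stake of each $h$ is at most $W_h$. Let $Z$ be the set of *exhausted* hypotheses, whose total stake equals $W_h$.

In each round, we choose a book on some $F$ and a set $X\subseteq\mathcal H\setminus Z$ with $W(X)\le W(Z)$. We probe $F$ and update
$$W_h\ \leftarrow\ W_h+\eta\sum_{\text{stakes $s$ of $h$ on arcs $\alpha$}}sY_\alpha+\tau W_h\big(\mathbf 1\{h\in X\}-\mathbf 1\{h\in Z\}\big),\tag{3}$$
where $\eta=\gamma/16$ and $\tau=\gamma^2/256$. A hypothesis is *busy* in the round if it belongs to $X\cup Z$, and *idle* otherwise.

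As Lemma 14 shows, a true hypothesis gains wealth on average whenever it is busy, so it cannot be busy often. The next two lemmas construct books for which being idle is informative.

**Lemma 6.** *Let all hypotheses be regular for $G$. For any positive wealths, one can compute in polynomial time a book on a union of two charts, and a set of selected links of $G$ with no two siblings, such that:*

*(a) the non-exhausted hypotheses use only selected links;*

*(b) no two non-exhausted hypotheses conflict on a vertical edge of $G$.*

**Lemma 7.** *For any positive wealths on $\mathcal H_1$, one can compute in polynomial time a book on a union of two charts, and an admissible set $X$, such that the idle hypotheses are pairwise non-conflicting.*

### The Procedure

Let $T=\lceil(4/\tau)\ln(3n^6/\beta)\rceil$. A market on an empty family is skipped.

1. Run a market on $\mathcal H_1$ for $T$ rounds, using Lemma 7. Keep the hypotheses that were idle in more than $T/2$ rounds. Any two of them were idle in a common round, so Lemma 5 gives $G'\in\mathcal G$ containing them all.
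2. Run a market on $\mathcal H_2(G')$ for $T$ rounds, using Lemma 6 and $X=\emptyset$. Keep the links that were selected in more than $T/2$ rounds. No two of them are siblings, so they partition $V$ into paths.
3. Probe the corresponding chart $T$ times. Reorient each edge inside a path in the direction $\alpha$ with the larger sum of $Y_\alpha$, and keep the other arcs of $G'$. Return the result if it belongs to $\mathcal G$, and return $G'$ otherwise.

## Appendix C: Unknown Off-Target Distributions

We now suppose that the learner knows the costs $w_i$ but not the probabilities $c_i(e)$. We modify attempt $j=0,1,\dots$ as follows. Let $w_{\min}=\min_iw_i$, $\varepsilon_0=\varepsilon/6$, and
$$R_j=2^jw_{\min},\qquad \beta_j=\frac{\beta}{(j+1)^2},\qquad \Lambda_j=\ln\frac{2mn^2}{\beta_j},\qquad B_j=\frac{384R_j\Lambda_j}{\varepsilon_0^2}.$$
First, play each action $N_i=\lfloor B_j/w_i\rfloor$ times. If $e$ is cut in $N_i(e)$ of these plays, set
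$$\hat c_i(e)=\frac{(N_i(e)-\Lambda_j/\varepsilon_0)_+}{(1+\varepsilon_0)(N_i+1)}.$$
Then run the attempt with $\hat c,\beta_j,\Lambda_j$ in place of $c,\beta,\Lambda$. Abandon it as soon as one of its linear programs is infeasible or has value above $128R_j$.

**Theorem 8.** *Let $J=\lceil\log_2(\rho_{\max}/w_{\min})\rceil$. Under Assumption 1, the modified strategy is $\delta$-correct and*
$$\mathbb E_{G^*}[\mathrm{cost}]\le(1+3\varepsilon)\,\rho(G^*)\frac{\ell}{I_\gamma}+C\rho_{\max}\Lambda_J\Big(\frac1{\varepsilon\gamma^2}+\frac m{\varepsilon^2}\Big).$$

The choice $\varepsilon=(1+\ell)^{-1/3}$ again matches Theorem 1 as $\delta\to0$. For constant $\varepsilon$, the term linear in $m$ does not depend on the noise level. It is necessary up to its logarithmic factor.

**Proposition 9.** *For all $m$, all $q\in(0,1]$ and all $\delta\le1/4$, there is a family of unit-cost instances with $\rho_{\max}=1/q$ on which every $\delta$-correct strategy that does not know $c$ has worst-case expected cost at least $m\rho_{\max}/8$.*

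## Appendix D: Proofs and Derivations

### Statistical Complexity

**Proof of Theorem 1.** We may assume that the expected cost is finite. Let $\bar N_i$ be the expected number of plays of action $i$. Reversing $e\in\mathrm{Cov}(G^*)$ gives another member of $\mathcal G$. The relative entropy between the observations of action $i$ under the two graphs is $c_i(e)I_\gamma$. The change-of-measure inequality (Kaufmann et al., 2016, Lemma 1) gives $\sum_i\bar N_ic_i(e)I_\gamma\ge\mathrm{kl}(\delta,1-\delta)$. Hence $\bar N I_\gamma/\mathrm{kl}(\delta,1-\delta)$ is feasible in (1) for $\mathrm{Cov}(G^*)$. ∎

**Proof of Proposition 2.** The class $\mathcal G$ has one member for each source vertex, and its covered edges are those at the source. Draw $G^*$ uniformly. Each play returns at most two votes, and each vote has relative entropy at most $\gamma^2$ with respect to a fair coin. By the chain rule, the mutual information between $G^*$ and the transcript is at most $2\gamma^2\mathbb E[\mathrm{cost}]$. By Fano's inequality, it is at least $(1-\delta)\ln n-\ln2$. ∎

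**Proof of Proposition 9.** Let $H$ be a single edge with a uniformly random direction. One uniformly random action cuts it with probability $q$, and all other outcomes are $S=\emptyset$. Until the first cut, the plays depend only on the learner's randomness. Thus a cut occurs within $t$ plays with probability at most $tq/m$. The learner stops without a cut with probability at most $2\delta$. It therefore makes more than $t$ plays with probability at least $1/2-tq/m$. Summing the positive parts over $t\ge0$ gives at least $m/(8q)$. ∎

### Helper Lemmas

**Lemma 10.** *Let $G\in\mathcal G$, and let $\alpha$ be an arc with edge $e$.*

*(i) If $\alpha\in G$, then $G\in\mathcal G_D$ for all $D\in\mathcal D(\alpha)$.*

*(ii) If $e\in\mathrm{Cov}(G)$, then $G\in\mathcal G_D$ for all $D\in\mathcal D(\alpha)\cup\mathcal D(\bar\alpha)$. Consequently, for $D\in\mathcal D(\alpha)$, we have $\mathcal G_D\ne\emptyset$ and $\alpha\notin h_D$.*

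*(iii) If $G\in\mathcal G_D$ for all $D\in\mathcal D(\alpha)\cup\mathcal D(\bar\alpha)$, then $e$ is vertical in $G$.*

*(iv) Every member of $\mathcal G$ satisfies (R1) with respect to $G$, and every member of $\mathcal H_1$ is regular for $G$.*

**Proof.** (i) Let $\alpha=(a\to b)$ and $d\in D$. Take a shortest path from $b$ to $d$ in $D\cup\{b\}$, and prepend $a$. The result is an induced path whose first edge points forward. Since $G$ has no v-structure, the whole path points forward. Suppose that $d\to s$ for some $s\notin D$. Then $s$ is a neighbor of $a$, and acyclicity gives $a\to s$. This creates the v-structure $a\to s\leftarrow d$, a contradiction.

(ii) Either $G$ or its reversal at $e$ contains $\alpha$, and so belongs to $\mathcal G_D$ for $D\in\mathcal D(\alpha)$. Neither endpoint of $e$ is in $D$, so both graphs belong to $\mathcal G_D$. The same holds for $\bar\alpha$. The last claim follows because $e$ is covered in some member of $\mathcal G$.

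(iii) Let $a\to b$ be the direction of $e$ in $G$. The clique $\mathrm{Pa}(b)\cup\{b\}$ is linearly ordered by $G$. Let $a=v_0,\dots,v_k=b$ be its final segment. We claim that $\mathrm{Pa}(v_i)\subseteq\mathrm{Pa}(b)$ for $i<k$.

Otherwise, take $y\to v_i$ with $y\notin\mathrm{Pa}(b)$. Acyclicity gives $y\notin N[b]$. Moreover, $y$ is adjacent to $a$, either because $i=0$ or because both are parents of $v_i$. Thus $y$ lies in some $D\in\mathcal D(b\to a)$, while $v_i\notin D$. This contradicts $G\in\mathcal G_D$. Hence the parents of each $v_i$ are exactly its predecessors in the clique, and every arc $v_i\to v_{i+1}$ is covered.

(iv) Suppose that a member of $\mathcal G$ contains $b\to a$, with $b\in\mathrm{De}[c]$ and $a\in\mathrm{An}[p]$. For a sibling $(p,c')$, the set $\mathrm{De}[c']$ is connected, adjacent to $a$ and disjoint from $N[b]$. It therefore lies in some $D\in\mathcal D(b\to a)$, and this $D$ is disjoint from $\mathrm{An}[p]$. Part (i) gives (R1). Applying this to all members of a class $\mathcal G_{D'}$ gives (R1) for $h_{D'}$.

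For (R2), let $h\in\mathcal H_1$ contain such an arc $b\to a$, and let $\phi$ be its function from (F2). Replace $b$ by the highest minimizer of $\phi$ on $[c,b]$. This vertex is a leader. The set $L=\{o\in\mathrm{An}[p]:\phi(o)>\phi(b)\}$ contains $a$ and has the required property. ∎

**Proof of Lemma 5.** Let $\phi$ be the sum of the functions given by (F2). Since there are no conflicts, an arc $u\to v$ belongs to one of the hypotheses if and only if $\phi(u)<\phi(v)$. Orient these edges by increasing $\phi$. Each level set induces a chordal graph, which we orient acyclically and without v-structures using a perfect elimination ordering. The resulting orientation is acyclic.

Suppose that it has a v-structure $a\to b\leftarrow c$. The three vertices are not on one level, so we may assume $\phi(a)<\phi(b)$. Some $h_D$ then contains $a\to b$. Every member of $\mathcal G_D$ must also contain $b\to c$, so $\phi(b)<\phi(c)$, a contradiction. ∎

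**Lemma 11.** *Partition $V$ into directed paths of links of $G$. Reorient the edges inside each path according to an arbitrary linear order, and keep all other arcs. The result belongs to $\mathcal G$. If $t$ is the original first vertex of a path $P$, the new parents of $v\in P$ are $\mathrm{Pa}_G(t)$ and the new predecessors of $v$ in $P$. In particular, consecutive vertices of $P$ are joined by covered arcs.*

**Proof.** All vertices of $P$ have the same parents outside $P$, namely $\mathrm{Pa}_G(t)$. This gives the formula for the new parent sets, and shows that they are cliques. If an arc goes from $P$ to another path $P'$, then the first vertex of $P$ is an ancestor in $G$ of the first vertex of $P'$. Hence no directed cycle is created. ∎

### The Cost of a Chart

We use the following result of Marcus, Spielman and Srivastava (2015, Theorem 1.4). Let $X_u$ be independent random vectors with finite support, such that $\sum_u\mathbb E X_uX_u^\top=I$ and $\mathbb E\|X_u\|^2\le\epsilon$ for all $u$. Then $\|\sum_uX_uX_u^\top\|\le(1+\sqrt\epsilon)^2$ with positive probability.

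For edge weights $y$, let $|y|$ be their sum, and let $y(\partial S)$ be the weight of the edges cut by $S$.

**Lemma 12.** *Let $y\ge0$ be weights on the edges of a clique $K$, and let $z\in K$. There are a Hamiltonian path of $K$ starting at $z$ and weights $y'\ge0$ on its edges such that $|y'|\ge|y|/16$ and $y'(\partial S)\le y(\partial S)$ for all $S$.*

**Proof.** We may assume $|K|\ge2$. By compactness and the finiteness of the set of paths, it suffices to treat $y>0$. Let $M$ be the Laplacian of $y$, let $M^+$ be its pseudoinverse, and let $R_{uv}=(\mathbf 1_u-\mathbf 1_v)^\top M^+(\mathbf 1_u-\mathbf 1_v)$.

Draw a spanning tree with probability proportional to the product of its weights. By Kirchhoff's theorem, it contains $uv$ with probability $y_{uv}R_{uv}$ (Lyons and Peres, 2016, Chapter 4). Root it at $z$, and let $q(u,v)$ be the probability that $v$ is the parent of $u$. Set
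$$y(u,v)=q(u,v)/R_{uv},\qquad a(u)=\sum_vy(u,v).$$
Then $y(u,v)+y(v,u)=y_{uv}$ and $\sum_{u\ne z}a(u)=|y|$.

Independently for each $u\ne z$, let $f(u)=v$ with probability $y(u,v)/a(u)$, and put
$$X_u=\sqrt{a(u)}\,(M^+)^{1/2}(\mathbf 1_u-\mathbf 1_{f(u)}).$$
The matrices $\mathbb EX_uX_u^\top$ sum to the identity on the range of $M$, and $\mathbb E\|X_u\|^2=\sum_vq(u,v)=1$. By the cited theorem, some $f$ satisfies
$$\sum_{u\ne z}a(u)\,\mathbf 1\{S\text{ cuts }uf(u)\}\le4\,y(\partial S)\quad\text{for all }S.\tag{4}$$

For each $p$, list $f^{-1}(p)$ as $c_1,c_2,\dots$ in nonincreasing order of $a$. We form two weighted graphs.

- The first has the arcs $c_1\to p$, with weights $a(c_1)/4$. All in-degrees and out-degrees are at most one, and $z$ has out-degree zero. Delete the lightest arc of each cycle, which loses at most half of the weight.
- The second has the edges $c_{j-1}c_j$ for $j\ge2$, with weights $a(c_j)/8$. A set that cuts $c_{j-1}c_j$ also cuts $c_{j-1}p$ or $c_jp$, and $a(c_j)\le a(c_{j-1})$.

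By (4), both graphs have cut weights at most $y(\partial S)$. Their total weights sum to at least $|y|/8$. Each is a union of disjoint paths in which $z$ is not an inner vertex. We extend the heavier one to a Hamiltonian path starting at $z$ by adding edges of weight zero. ∎

**Lemma 13.** *Every chart $F$ of every $G\in\mathcal G$ satisfies $\rho(F)\le32\rho_{\max}$.*

**Proof.** By linear programming duality, $\rho(F)=|y|$ for some $y\ge0$ supported on $F$ with $\mathbb E_{S\sim\pi_i}\,y(\partial S)\le w_i$ for all $i$. The cliques $P^+$ are edge-disjoint. Color the paths with two colors, so that each path differs in color from the path containing its forest parent. The cliques of one color carry at least half of $y$.

Apply Lemma 12 to each of these cliques, taking as $z$ the forest parent of $P$ if it exists, and any vertex otherwise. Reorder $P$ along the resulting Hamiltonian path, and leave the paths of the other color unchanged. By Lemma 11, we obtain $\tilde G\in\mathcal G$ in which all edges of these Hamiltonian paths are covered. This includes the edge leaving the forest parent, whose own parent set is unchanged.

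The combined weights $y'$ satisfy $y'(\partial S)\le y(\partial S)$ for all $S$, so they are dual feasible for $\mathrm{Cov}(\tilde G)$. Hence $\rho_{\max}\ge|y'|\ge|y|/32$. ∎

### Construction of the Books

**Proof of Lemma 6.** We add bets gradually, and we call a hypothesis *live* while it has unstaked wealth. To *clear* a set of edges, we repeatedly take two live hypotheses that conflict on one of these edges, and let them bet the smaller of their unstaked wealths. Each such bet exhausts a hypothesis. We make two passes over the forest, and each pass has its own selection of links.

*First pass, from the leaves upward.* For a proper descendant $b$ of $p$, call $(p,b)$ a *lift* of $h$ if $h$ contains $b\to o$ for all $o\in[p,b)$. We maintain the following invariant: once $p$ is processed, every lift $(p,b)$ of a live hypothesis runs along selected links.

At $p$, consider all lifts $(p,b)$ of live hypotheses. If $c$ is the child of $p$ toward $b$, then $b=c$ or $(c,b)$ is a lift, so $[c,b]$ runs along selected links. Clear all these edges $pb$. By (R1), a hypothesis with the lift $(p,b)$ conflicts on $pb$ with every hypothesis that uses a sibling of $(p,c)$. Thus the lifts from $p$ that remain live all pass through one link. Select that link, if there is one.

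Each cleared edge $pb$ belongs to the chart $F_1$ of this pass, whether or not $(p,c)$ is selected.

At the end of the pass, call a link *safe* if it lies on a lift of a live hypothesis. A lift $(a,b)$ through $(p,c)$ contains the lift $(p,b)$, whose edge was cleared. Hence no live hypothesis uses a sibling of a safe link. In particular, no two safe links are siblings.

*Second pass, from the roots downward.* We start a new selection. The invariant is that, once $p$ is processed, every link with tail $p$ that is safe or used by a live hypothesis is selected.

If $p$ has a safe link, select it and move on. Otherwise, let $P$ be the maximal path of selected links ending at $p$, and clear the edges inside $P$. Group the live hypotheses that use a link with tail $p$ according to that link.

Consider a member $h$ of the group of $(p,c)$, with leader $b_h$. Since $b_h=c$ or $(c,b_h)$ is a lift of $h$, all links of $[c,b_h]$ are safe and will be selected. Since $(p,c)$ is not safe, $h$ does not contain $b_h\to p$. Thus (R2) provides a set $L_h$. The hypothesis $h$ uses every link between a vertex of $L_h$ and $p$, so the invariant gives $L_h\subseteq P$.

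If all groups are empty, select nothing. Otherwise, there are two cases.

1. *The group of some link $(p,c)$ holds at least half of the unstaked wealth of the groups.* Select $(p,c)$. Exhaust the members of the other groups by bets against members $h$ of this group. Each bet is on an edge $ab_h$ with $a\in L_h$, where (R1) guarantees a conflict. This edge lies inside a selected path.

2. *No group holds half of that wealth.* Select nothing, so that $P$ ends at $p$. The sets $L_h$ are nested. Indeed, if $a\in L_h\setminus L_k$ and $a'\in L_k\setminus L_h$, then $h$ and $k$ conflict on the cleared edge $aa'$. Choose a *pivot* $z$ common to all $L_h$. Arrange the unstaked wealth of the groups in consecutive intervals of a circle, and pair antipodal points. This pairs all of it across distinct groups. Each resulting pair $h,k$ bets on $zb_h$, which is possible because $h$ contains $b_h\to z$ and, by (R1), $k$ contains $z\to b_h$.

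Both cases preserve the invariant.

Now reorder each selected path that has a pivot by moving the pivot to its end. By Lemma 11, this gives $\tilde G\in\mathcal G$ in which the reordered paths consist of links. The same lemma shows that the pivot of a path ending at $p$ becomes the forest parent of every path that began at a child of $p$. Hence the chart $F_2$ of $\tilde G$ defined by these paths contains all edges bet on in the second pass.

Finally, clear $F_2$. Property (a), for the second selection, is the invariant. If two live hypotheses conflicted on a vertical edge, one of them would contain its upward direction. By (a), the edge would lie inside a selected path, and it would have been cleared. This proves (b). ∎

**Proof of Lemma 7.** Write $\alpha\preceq\alpha'$ if every member of $\mathcal G$ that contains $\alpha$ also contains $\alpha'$. Write $\alpha\prec\alpha'$ if, in addition, the converse fails. This relation is computable by (F3). Reversing both arcs reverses the relation, and every $h\in\mathcal H_1$ is upward closed. By Lemma 10(i) and (ii),
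$$D\in\mathcal D(\alpha),\ \ \zeta\in h_D\quad\Longrightarrow\quad\alpha\prec\zeta.\tag{5}$$

For conflicting $h,k$, let $d(h,k)\ge1$ be the largest length of a chain $\alpha_1\prec\dots\prec\alpha_d$ whose arcs are in $h$ and whose reverses are in $k$. This quantity is symmetric, and it is a longest-path length in an acyclic graph. Consider the following program, with one variable for each unordered conflicting pair:
$$\max\ \sum_{\{h,k\}}\mu_{hk}\,d(h,k)\qquad\text{subject to}\qquad\mu\ge0,\quad\sum_k\mu_{hk}\le W_h .$$
Let $\mu$ be an optimal solution and $u\ge0$ an optimal dual solution. Then $u_h+u_k\ge d(h,k)$, with equality whenever $\mu_{hk}>0$. Moreover, $\sum_k\mu_{hk}=W_h$ whenever $u_h>0$.

Call an arc *reached* if it is the last arc of a nonempty chain of length at least $u_h$ inside some $h$. For each pair with $\mu_{hk}>0$, take a longest chain and an index $i\in\{1,\dots,d(h,k)\}$ with $i-1\le u_h\le i$. Then $\alpha_i$ is reached through $h$. Its reverse is reached through $k$, by a chain of length $d(h,k)-i+1\ge u_k$. We call the edge of $\alpha_i$ the *witness* of the pair.

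We claim that the hypotheses $h_D$, with $D\in\mathcal D(\alpha)$ and $\alpha$ reached, are pairwise non-conflicting. Suppose instead that $\zeta\in h_D$ and $\bar\zeta\in h_{D'}$, where $D\in\mathcal D(\alpha)$, $D'\in\mathcal D(\alpha')$, and $\alpha,\alpha'$ are reached through $h,k$. By (5), we have $\alpha\prec\zeta\prec\bar\alpha'$.

Concatenate the chain ending at $\alpha$, the arc $\zeta$, and the reverse of the chain ending at $\alpha'$. By upward closure, the resulting chain lies in $h$ and its reverse lies in $k$. Hence $h$ and $k$ conflict and $d(h,k)\ge u_h+u_k+1$. This contradicts dual feasibility and proves the claim.

By Lemma 5, some $G\in\mathcal G$ contains all these $h_D$. By Lemma 10(iii), every witness is vertical in $G$. By Lemma 10(iv), we can apply Lemma 6 to $G$ and the whole family $\mathcal H_1$. We use the resulting book and set $X=\{h\notin Z:u_h>0\}$.

If $h\in X$ and $\mu_{hk}>0$,ards $h$ and $k$ conflict on their witness, so Lemma 6(b) gives $k\in Z$. Therefore,
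$$W(X)=\sum_{h\in X}\sum_{k\in Z}\mu_{hk}\le W(Z).$$
Finally, idle hypotheses have $u_h=0$, so dual feasibility rules out a conflict between two of them. ∎

### Algorithm Analysis (Search)

**Lemma 14.** *In a market with $T$ rounds, the probability that some true hypothesis is busy in at least $T/2$ rounds is at most $|\mathcal H|^2e^{-\tau T/4}$.*

**Proof.** Update (3) keeps all wealths positive. The bets have zero sum and $W(X)\le W(Z)$, so the total wealth never exceeds one.

Fix a true $h$, and condition on the past. Let $\theta\in[0,1]$ be the fraction of its wealth that is staked. Its wealth is multiplied by $1+\eta\xi+\tau\sigma$, where $\sigma=\mathbf 1\{h\in X\}-\mathbf 1\{h\in Z\}$ and $|\xi|\le\theta$. By (2) and linearity, $\mathbb E\xi\ge\theta\gamma/2$, whatever the dependence among votes. Since $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$,
$$\mathbb E\frac1{1+\eta\xi+\tau\sigma}\le1-\frac{\eta\theta\gamma}2-\tau\sigma+4\eta^2\theta^2+4\tau^2\sigma^2\le1-4\tau\theta-\tau\sigma+4\tau^2\sigma^2 .$$
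The right-hand side is at most $1$ if $h$ is idle. It is at most $1-\tau/2$ if $h\in X$, and also if $h\in Z$, because then $\theta=1$.

Let $N$ count the busy rounds of $h$ so far. Then $e^{\tau N/2}/W_h$ is a supermartingale that starts at $|\mathcal H|$. Since $W_h\le1$, Markov's inequality and a union bound conclude the proof. ∎

**Proof of Theorem 3.** There are at most $3T$ rounds, and each probes a union of at most two charts. The function $\rho$ is subadditive, so Lemma 13 gives the cost bound.

By Lemma 14, each market fails with probability at most $\beta/3$. By (2) and the Azuma–Hoeffding inequality, the third stage misorients an edge inside a path with probability at most $n^2e^{-T\gamma^2/8}\le\beta/3$. Assume that none of these failures occurs.

Then $G'$ contains every true member of $\mathcal H_1$. By Lemma 10(ii) and (iii), every covered edge of $G^*$ is vertical in $G'$.

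Next, suppose that $G^*$ uses a link $(p,c)$ of $G'$ through an arc $b\to a$. In the order that $G^*$ induces on the clique $\mathrm{An}[b]$, let $z$ be the last vertex of $\mathrm{An}[p]$, and let $s$ be the first vertex of $[c,b]$. Then $s$ precedes $z$. Since $G^*$ satisfies (R1), the hypothesis $h(z,c,s)$ is true. It is idle in more than $T/2$ rounds, and in each of them Lemma 6(a) shows that $(p,c)$ is selected. Thus the second stage keeps every link used by $G^*$.

It follows that $G^*$ and $G'$ agree on every vertical edge that is not inside one of the final paths. The third stage reorders each path as in $G^*$. By Lemma 11, its result belongs to $\mathcal G$. This result agrees with $G^*$ on all vertical edges of $G'$, and hence on $\mathrm{Cov}(G^*)$. By (F1), it equals $G^*$. ∎

### Algorithm Analysis (Known Distributions)

**Lemma 15.** *A tracking batch accepts a wrong candidate with probability at most $\delta$, whichever vector $x$ is used. If the candidate is $G^*$ and $x$ is feasible in (1), the batch accepts with probability at least $1-ne^{-\Lambda}$.*

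**Proof.** By (F1), a wrong candidate has a wrong covered arc. Fix one, and let $U$ be its votes for minus its votes against. Each of its votes $Y\in\{-1,1\}$ satisfies, conditionally,
$$\mathbb Ee^{\lambda Y}\le\tfrac{1-\gamma}2e^\lambda+\tfrac{1+\gamma}2e^{-\lambda}=1 .$$
Hence $\mathbb Ee^{\lambda U}\le1$ and $\mathbb P(U\ge\ell/\lambda)\le\delta$.

Now consider a covered arc of the candidate $G^*$, with edge $e$, and let $s=\varepsilon\gamma/2$. Each vote satisfies $\mathbb Ee^{-sY}\le\cosh s-\gamma\sinh s\le1-(\gamma s-s^2)$. A play of action $i$ therefore contributes a factor with conditional mean at most $1-c_i(e)(\gamma s-s^2)$. Averaging over the Poisson counts and using feasibility, we get
$$\mathbb P(U<\ell/\lambda)\le\exp\big(s\ell/\lambda-rs\gamma(1-\varepsilon/2)\big)\le e^{-\Lambda}.$$
The last step uses $(1+\varepsilon)(1-\varepsilon/2)\ge1$ and $1-\varepsilon/2\ge1/2$. A union bound over the fewer than $n$ covered arcs concludes the proof. ∎

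**Proof of Theorem 4.** Conditionally on the past, each attempt ends the run with probability at least $1-2\beta$. The expected number of attempts is thus at most $1+4\beta$. Each attempt accepts a wrong graph with probability at most $\beta\delta$, which proves $\delta$-correctness.

The conditional expected cost of an attempt is at most $192T\rho_{\max}+r\rho(G^*)+\beta r\rho_{\max}$. We have $T=O(\Lambda/\gamma^2)$. Since $\beta\ell\le1$, we also have $\beta r=O(\Lambda/(\varepsilon\gamma^2))$. Multiplying by $1+4\beta$ and substituting the value of $r$ gives the claim. ∎

### Algorithm Analysis (Unknown Distributions)

**Proof of Theorem 8.** Consider attempt $j$. By Chernoff's bound with parameter $\varepsilon_0$, with probability at least $1-\beta_j$,
$$|N_i(e)-N_ic_i(e)|\le\varepsilon_0N_ic_i(e)+\Lambda_j/\varepsilon_0\quad\text{for all }i,e.$$
We then call the attempt *calibrated*. Since $N_i+1\ge B_j/w_i$, a calibrated attempt satisfies
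$$(1-2\varepsilon_0)\,c_i(e)-\frac{\varepsilon_0w_i}{128R_j}\le\hat c_i(e)\le c_i(e).$$
Let $\hat\rho$ be the value of (1) under $\hat c$. By the upper bound, every estimated solution is truly feasible, so $\rho\le\hat\rho$. Applying the lower bound to a true optimal solution gives
$$\rho(F)\le128R_j\quad\Longrightarrow\quad\hat\rho(F)\le\frac{\rho(F)}{1-3\varepsilon_0}\le(1+\varepsilon)\rho(F).\tag{6}$$

Call a tracking batch *sound* if its attempt is calibrated and its candidate is $G^*$. The correctness proof of the search uses only (2), so it applies to every calibrated attempt that is not abandoned. Hence attempt $j$ runs an unsound batch with probability at most $2\beta_j$. By Lemma 15, the total error probability is at most $\sum_j2\beta_j\delta\le\delta$.

Each sound batch ends the run with probability at least $1-\beta$, so their expected number is at most $1/(1-\beta)$. A sound batch has $\rho(G^*)\le\hat\rho(G^*)\le128R_j$, and thus (6) applies to it. The term $(1+\varepsilon)\ell/I_\gamma$ of $r$ therefore contributes, over all sound batches, an expected cost of at most
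$$\frac{(1+\varepsilon)^2\rho(G^*)\,\ell}{(1-\beta)I_\gamma}\le(1+3\varepsilon)\,\rho(G^*)\frac\ell{I_\gamma}+O\Big(\frac{\rho_{\max}}{\gamma^2}\Big).$$

The remaining costs of attempt $j$ come from estimating $c$, from the search, from the second term of $r$, and from unsound batches. By the abandonment rule and $\beta_j\ell\le1$, their conditional expectation is
$$O\Big(R_j\Lambda_j\Big(\frac m{\varepsilon^2}+\frac1{\varepsilon\gamma^2}\Big)\Big).$$

For $j\ge J$, every requested edge set has $\rho(F)\le64R_j$. By (6), a calibrated attempt is then never abandoned, so attempt $j$ ends the run with probability at least $1-3\beta_j\ge13/16$. Consequently, the run stops almost surely and
$$\sum_j\mathbb P(\text{attempt $j$ occurs})\,R_j\Lambda_j=O(R_J\Lambda_J).$$
Finally, $\rho_{\max}\ge w_{\min}$ because $c_i(e)\le1$, so $R_J\le2\rho_{\max}$. This concludes the proof. ∎
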